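**ON THE STRONG REGULARIZATION OF EXTREMAL PROBLEMS IN DUAL BANACH SPACES**

Claude

*Autonomous unpublished manuscript*

UDC 517.98:519.85

MATHEMATICS

This note asks in which spaces a regularized extremal problem can be made to converge in norm, and whether any method can do more than that of A. N. Tikhonov [2]. B. M. Budak and E. M. Berkovich [1] prove convergence in a topology τ in which the sublevel sets of the stabilizer are relatively countably compact. They observe that the convergence may improve to a stronger topology (Remark 1), and they obtain convergence of the whole sequence under a uniqueness assumption (A.16).

We take for τ the weak\* topology of a dual Banach space $X^*$ and consider all solvable τ-lower semicontinuous problems, given with a known error level. Some method converges in norm for all of them exactly when $X$ is an Asplund space. Tikhonov's method, with a single τ-lower semicontinuous stabilizer, can approach the solution sets in norm exactly when $X^*$ has an equivalent dual locally uniformly rotund norm. It can always converge to one solution exactly when, in addition, $X^*$ has at most the cardinality of the continuum. These three classes of spaces are distinct.

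Let $X$ be a real Banach space and $E=X^*$. Denote by $B_X$ and $B$ their closed unit balls, and put $B(u,\varepsilon)=u+\varepsilon B$. Distances and diameters refer to the norm. All topological terms refer to τ unless the norm is mentioned.

By a *problem* we mean the minimization of a lower semicontinuous functional $I:\Delta\to\mathbb R$ on a closed set $\Delta\subset E$, where the set $\Delta^*$ of minimum points is assumed nonempty. The set $\Delta^*$ is closed. The problem is *convex* if $\Delta$ and $I$ are convex. Fix positive numbers $\delta_n\to0$.

**Definition 1.** Functionals $I_n$ on sets $\Delta_n\subset E$, with $I_n^*=\inf_{\Delta_n}I_n$, form an *approximating sequence* for the problem if the following conditions hold.

B.1. $\Delta^*\subset\Delta_n$, and $I_n(u)\le I_n^*+\delta_n$ for all $u\in\Delta^*$ and all $n$.

B.2. If $n_k\to\infty$, the elements $u_k\in\Delta_{n_k}$ are bounded, and $I_{n_k}(u_k)-I^*_{n_k}\to0$, then every limit point of $\{u_k\}$ belongs to $\Delta^*$.

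These correspond to the hypotheses of [1] with identity connecting maps. They hold, in particular, when

$$\Delta_n=\Delta,\qquad |I_n-I|\le\delta_n/2\ \text{ on }\Delta. \tag{1}$$

If $\Delta_n=\Delta$ and $I_n=I$, we speak of *exact data*.

**Definition 2.** A *method* is any rule which, for each $n$, assigns an element $v_n\in E$ to the data $(\Delta_1,I_1),\dots,(\Delta_n,I_n)$. No continuity or computability is required of it.

Recall that $X$ is an Asplund space if and only if every nonempty bounded subset of $E$ has nonempty relatively open subsets of arbitrarily small diameter [3]. The first theorem provides the standard against which Tikhonov's method will be measured. Its positive half adapts the transfinite construction in the selection theorem of J. E. Jayne and C. A. Rogers [4].

**Theorem 1.** *The following are equivalent.*

a) *$X$ is an Asplund space.*

b) *There is a method such that, for every problem and every approximating sequence, $v_n$ converges in norm to an element of $\Delta^*$.*

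c) *There is a method such that $\operatorname{dist}(v_n,\Delta^*)\to0$ for every convex continuous functional on $\Delta=B$ and all data of the form* (1).

**Proof.** a) ⇒ b). Given natural numbers $N,k$, put $K_0=NB$. If $K_\beta\ne\emptyset$, obtain $K_{\beta+1}$ by removing a nonempty relatively open subset of diameter at most $1/k$. At limit ordinals take intersections. The process ends with the empty set, so each $v\in NB$ lies in $K_\beta\setminus K_{\beta+1}$ for exactly one ordinal $\beta=\rho_{N,k}(v)$.

The sets $\{\rho_{N,k}\ge\beta\}=K_\beta$ are compact, and the sets $\{\rho_{N,k}=\beta\}$ have diameter at most $1/k$. The function $\rho_{N,k}$ attains a maximum on every nonempty compact $C\subset NB$, since the first β with $C\cap K_\beta=\emptyset$ cannot be a limit ordinal.

Put $S_n=\{v\in\Delta_n: I_n(v)\le I_n^*+\delta_n\}$. Let $N_n$ be the least natural number for which $T_n^0=S_n\cap N_nB$ is nonempty. Let $T_n^k$ be the set of maximum points of $\rho_{N_n,k}$ on $T_n^{k-1}$; if there are none, put $T_n^k=T_n^{k-1}$. The method takes any $v_n\in T_n^n$.

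Applied to $\Delta^*$ in place of $S_n$, this procedure gives a number $N$, successive maxima $\beta_1,\beta_2,\dots$, and decreasing nonempty compact sets $\Delta^*\cap C_k$, where

$$C_k=\{v\in NB:\ \rho_{N,j}(v)\ge\beta_j,\ 1\le j\le k\}.$$

Let $u^*$ be a common point of these sets.

By B.1, $\Delta^*\subset S_n$. By B.2, a compact set disjoint from $\Delta^*$ is disjoint from $S_n$ for large $n$. Hence $N_n=N$ and $T_n^0=S_n\cap C_0$ for large $n$.

Suppose that $T_n^{k-1}=S_n\cap C_{k-1}$ for large $n$. The compact set $C_{k-1}\cap\{\rho_{N,k}\ge\beta_k+1\}$ misses $\Delta^*$, so it eventually misses $S_n$. The maximum of $\rho_{N,k}$ on $T_n^{k-1}$ is then $\beta_k$, attained at $u^*$, and $T_n^k=S_n\cap C_k$. Thus, for each $k\ge1$ and all large $n$, both $v_n$ and $u^*$ lie in $\{\rho_{N,k}=\beta_k\}$. This gives $\|v_n-u^*\|\le1/k$.

The implication b) ⇒ c) is evident.

c) ⇒ a). If $X$ is not Asplund, there are $\varepsilon>0$ and a nonempty $M\subset B$ all of whose nonempty relatively open subsets have diameter greater than $2\varepsilon$. Take any method, and put $I_1=0$, $M_1=M$.

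Suppose that $I_n\ge0$ vanishes on a nonempty relatively open set $M_n\subset M$, and let $v_n$ be the answer of the method. Since $M_n\not\subset B(v_n,\varepsilon)$, there is $x_n\in B_X$ for which

$$M_{n+1}=\{w\in M_n:\ \langle w-v_n,x_n\rangle>\varepsilon\}\ne\emptyset .$$

Put $I_{n+1}(v)=I_n(v)+c_n(\varepsilon-\langle v-v_n,x_n\rangle)_+$, with $c_n>0$ so small that the added term is at most $2^{-n-1}\min_{j\le n}\delta_j$ on $B$.

The limit $I=\lim I_n$ is convex and continuous on $B$, and (1) holds. The zero sets of the $I_n$ are nonempty, compact and decreasing, so $\Delta^*$ is their intersection. Consequently $\operatorname{dist}(v_n,\Delta^*)\ge\varepsilon$ for all $n$. ∎

We turn to Tikhonov's method.

**Definition 3.** A *stabilizer* is a functional $\Omega:E\to[0,\infty)$ for which all the sets $\{\Omega\le C\}$ are compact (compare A.8 and A.14 in [1]). It need not be convex or norm continuous. Given stabilizers $\Omega_n$ and positive numbers $\chi_n,\eta_n$, the *regularized elements* are any $v_n\in\Delta_n$ with

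$$I_n(v_n)+\chi_n\Omega_n(v_n)<\inf_{\Delta_n}(I_n+\chi_n\Omega_n)+\eta_n. \tag{2}$$

Convergence of the regularized elements always means convergence for every choice of $v_n$ satisfying (2). The usual conditions on the parameters are

$$\chi_n\to0,\qquad(\delta_n+\eta_n)/\chi_n\to0. \tag{3}$$

Put $\Omega^*=\min_{\Delta^*}\Omega$ and $\Delta^*_\Omega=\{u\in\Delta^*:\Omega(u)=\Omega^*\}$. The next lemma is the argument of [1] in our notation.

**Lemma 1.** *Let $\Omega_n=\Omega$, and let* B.1, B.2 *and* (3) *hold. Then $\{v_n\}$ is bounded, all its limit points lie in $\Delta^*_\Omega$, and $\Omega(v_n)\to\Omega^*$.*

**Proof.** Comparing $v_n$ with a point of $\Delta^*_\Omega$ and using B.1, we obtain

$$I_n(v_n)-I_n^*+\chi_n\Omega(v_n)\le\delta_n+\eta_n+\chi_n\Omega^*. \tag{4}$$

Hence $I_n(v_n)-I_n^*\to0$ and $\limsup\Omega(v_n)\le\Omega^*$. In particular, the sequence is bounded. Every subsequence has a limit point $u$, and $u\in\Delta^*$ by B.2. Along that subsequence, $\Omega^*\le\Omega(u)\le\limsup\Omega(v_n)\le\Omega^*$. The assertions follow. ∎

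A norm is *locally uniformly rotund* (LUR) if $\|w_k\|\to\|u\|$ and $\|w_k+u\|\to2\|u\|$ imply $\|w_k-u\|\to0$. The following property of dual LUR norms is standard.

**Lemma 2.** *Let the dual norm of $E$ be LUR. For all $u\in E$ and $\varepsilon>0$ there are an open $V\ni u$ and a rational $q>\|u\|$ such that $V\cap qB\subset B(u,\varepsilon)$.*

**Proof.** Choose $x_k\in B_X$ with $\langle u,x_k\rangle>\|u\|-1/k$. If the assertion fails, there are $w_k\notin B(u,\varepsilon)$ with $\langle w_k,x_k\rangle>\|u\|-1/k$ and $\|w_k\|\le\|u\|+1/k$. This contradicts the LUR property. ∎

We shall use a theorem of M. Raja [5]: *$E$ has an equivalent dual LUR norm if and only if the following condition holds.*

B.3. There is a countable family $\mathcal A$ of subsets of $E$ such that, for all $u\in E$ and $\varepsilon>0$, there are $A\in\mathcal A$ and an open set $V$ with $u\in A\cap V\subset B(u,\varepsilon)$.

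**Theorem 2.** *The following are equivalent.*

a) *$E$ has an equivalent dual LUR norm.*

b) *There is a stabilizer Ω such that, with $\Omega_n=\Omega$, one has $\operatorname{dist}(v_n,\Delta^*)\to0$ for every problem, every approximating sequence and all parameters satisfying* (3).

c) *There is a stabilizer Ω such that, with $\Omega_n=\Omega$, every problem with exact data admits positive $\chi_n,\eta_n$, depending on the problem, for which $\operatorname{dist}(v_n,\Delta^*)\to0$.*

d) *There are stabilizers $\Omega_n$ and positive $\chi_n,\eta_n$, independent of the problem, such that $\operatorname{dist}(v_n,\Delta^*)\to0$ for every convex problem with exact data.*

**Proof.** a) ⇒ b). Pass to the LUR norm and take $\Omega(u)=\|u\|^2$. By Lemma 1, any subsequence of $\{v_n\}$ has a limit point $u\in\Delta^*$, and $\|v_n\|\to\|u\|$. By Lemma 2, every ball $B(u,\varepsilon)$ contains infinitely many terms of that subsequence. This proves b).

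Clearly b) implies c) and d). It remains to derive B.3 from each of them. We may assume that $E$ is infinite-dimensional.

c) ⇒ B.3. We first show that for all $u$ and $\varepsilon>0$ there is a neighborhood $V$ of $u$ with

$$V\cap\{\Omega\le\Omega(u)\}\subset B(u,\varepsilon). \tag{5}$$

Suppose not, and put $L=\{\Omega\le\Omega(u)\}$. Since balls are closed and Ω is lower semicontinuous, we can successively choose closed neighborhoods $V_1\supset V_2\supset\cdots$ of $u$ and points $w_k\in V_k\cap L$ such that

$$\Omega>\Omega(u)-1/k\ \text{ on }V_k,\qquad \|w_k-u\|>\varepsilon,\qquad V_{k+1}\cap B(w_k,\varepsilon)=\emptyset .$$

Put $G=L\cap\bigcap_kV_k$ and $\Delta=G\cup\{w_1,w_2,\dots\}$. The set Δ is closed, because all limit points of $\{w_k\}$ lie in $G$. Define $I=0$ on $G$ and $I(w_k)=1/k$. The sets $\{I\le1/k\}=\Delta\cap V_k$ are closed, so $I$ is lower semicontinuous. Moreover, $\Delta^*=G$ and $\operatorname{dist}(w_k,G)\ge\varepsilon$.

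On $G$ we have $I+\chi\Omega=\chi\Omega(u)$, while $I(w_k)+\chi\Omega(w_k)\le1/k+\chi\Omega(u)$. Thus, for every $\chi>0$, the infimum of $I+\chi\Omega$ over Δ equals its infimum over the points $w_k$. Whatever the parameters, each $v_n$ can therefore be chosen among the $w_k$. This contradicts c) and proves (5).

Property (5) involves uncountably many sublevel sets. We reduce them to a countable family by translations. Fix a norm closed, norm separable, infinite-dimensional subspace $Y\subset E$ and a norm dense sequence $\{y_i\}$ in it. Let $\mathcal A$ consist of the sets

$$\{\Omega\le q\}-y_i+rB,\qquad q,r\ \text{positive rationals}.$$

Fix $u\in E$ and $\varepsilon>0$. We claim that some $y\in Y$ is not a local minimum point, in the norm topology of $Y$, of $f(y)=\Omega(u+y)$. Otherwise $Y$ is the union of the sets

$$Y_k=\{y\in Y:\ f(y')\ge f(y)\ \text{ whenever } y'\in Y,\ \|y'-y\|<1/k\}.$$

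They are norm closed, by the lower semicontinuity of $f$. By Baire's theorem, some $Y_k$ contains a closed ball of $Y$ with center $y_0$ and radius $0<s<1/(2k)$. The function $f$ is constant on this ball. Since $Y$ is infinite-dimensional, every neighborhood of $u+y_0$ contains a point $u+y'$ with $y'\in Y$ and $\|y'-y_0\|=s$. This contradicts (5) at $u+y_0$, and the claim follows.

Put $u'=u+y$ for such a $y$. By (5), there is an open convex symmetric neighborhood $W$ of zero with

$$(u'+2W)\cap\{\Omega\le\Omega(u')\}\subset B(u',\varepsilon).$$

Choose a positive rational $r\le\varepsilon$ with $2rB\subset W$. Then choose $y_i$, a point $z$ and a rational $q$ such that

$$\|y_i-y\|\le r/2,\qquad\|z-u'\|\le r/2,\qquad\Omega(z)<q<\Omega(u').$$

The set $A=\{\Omega\le q\}-y_i+rB$ contains $u$, since $\|u-(z-y_i)\|\le r$.

Let $w\in A\cap(u+W)$, and write $w=z'-y_i+b$ with $\Omega(z')\le q$ and $\|b\|\le r$. Then

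$$z'-u'=(w-u)+(y_i-y)-b\in W+2rB\subset2W.$$

Hence $\|z'-u'\|\le\varepsilon$, and so $\|w-u\|\le3\varepsilon$. Thus B.3 holds.

d) ⇒ B.3. Write $\Psi_n=\chi_n\Omega_n$. For natural $n$, rational $c>0$ and rational $q$, let $A(n,c,q)$ be the set of all $w\in E$ for which there is $z\in B$ with

$$\|z-w\|\le c,\qquad c\|z-w\|+\Psi_n(z)\le q. \tag{6}$$

It is enough to verify B.3 for this family at the points of $B$. The dilates of these sets by natural numbers then serve for all of $E$.

Suppose that the condition fails for some $u\in B$ and $0<\varepsilon<1$. We construct a convex problem that contradicts d). Put $\theta_0=\varepsilon/4$, $n_0=0$, $x_0=0$, $F_0=\{0\}$. Step $m\ge1$ consists of three choices.

1\) Take a rational $c_m$ with $0<c_m\le\theta_{m-1}/2$. Apply d) to the functional $c_m\|v-u\|$ on $B$. It gives $n_m>n_{m-1}$ such that

$$\mu_m=\min_{v\in B}\{c_m\|v-u\|+\Psi_{n_m}(v)\}$$

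is attained within distance $c_m$ of $u$. Put $\theta_m=\min(\theta_{m-1}/2,\ \eta_{n_m}/5)$, and take a rational $q_m\in[\mu_m,\mu_m+\theta_m]$. Then $u\in A(n_m,c_m,q_m)$.

2\) The open sets $\{v:\ c_m|\langle v-u,x\rangle|+\Psi_{n_m}(v)>\mu_m-\theta_m\}$, $x\in B_X$, cover the compact set $B$. Hence there is a finite $F_m\subset B_X$, containing $F_{m-1}$ and $x_{m-1}$, such that the seminorm $p_m(v)=\max_{x\in F_m}|\langle v,x\rangle|$ satisfies

$$c_mp_m(v-u)+\Psi_{n_m}(v)>\mu_m-\theta_m,\qquad v\in B. \tag{7}$$

3\) By our supposition, there is $w_m\in A(n_m,c_m,q_m)$ with $p_m(w_m-u)<\theta_m/2$ and $\|w_m-u\|>\varepsilon$. Let $z_m\in B$ correspond to $w_m$ as in (6). Choose $x_m\in B_X$ with $\langle w_m-u,x_m\rangle>\varepsilon$.

Now put $\Delta=B$ and

$$I(v)=\sup_{j\ge1}\,c_j\big(p_j(v-u)-\theta_j\big)_+ .$$

This functional is convex and nonnegative, and $I(u)=0$. It is continuous on $B$, since its $j$-th term is at most $2c_j\to0$. By (7),

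$$\inf_B\,(I+\Psi_{n_m})\ge\mu_m-2\theta_m .$$

We estimate the terms of $I(z_m)$. Those with $j<m$ vanish, because

$$p_j(z_m-u)\le p_m(w_m-u)+\|z_m-w_m\|\le\theta_m/2+c_m\le\theta_{m-1}\le\theta_j .$$

The term with $j=m$ is at most $c_m\|z_m-w_m\|$. Those with $j>m$ are at most $2c_j\le\theta_m$. Therefore, by (6),

$$I(z_m)+\Psi_{n_m}(z_m)\le q_m+\theta_m\le\mu_m+2\theta_m .$$

Since $4\theta_m<\eta_{n_m}$, we may take $v_{n_m}=z_m$ in (2).

On the other hand, every $v\in\Delta^*$ has $I(v)=0$, so $\langle v-u,x_m\rangle\le\theta_{m+1}<\varepsilon/4$. But $\langle z_m-u,x_m\rangle>\varepsilon-c_m>3\varepsilon/4$. Hence $\operatorname{dist}(z_m,\Delta^*)\ge\varepsilon/2$ for all $m$, contrary to d). ∎

Theorem 2 concerns the distance to the set of solutions. Convergence of the whole sequence is obtained in [1] under assumption A.16, which requires $\Delta^*_\Omega$ to be a single point. For nonconvex problems the square of the norm does not ensure this. We now determine when one stabilizer ensures it, together with norm convergence, for all problems at once.

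**Theorem 3.** *The following are equivalent.*

a) *$E$ has an equivalent dual LUR norm, and its cardinality is at most $\mathfrak c=2^{\aleph_0}$.*

b) *There is a stabilizer Ω such that, for every problem, $\Delta^*_\Omega$ is a single point $u^*$ and, with $\Omega_n=\Omega$, one has $\|v_n-u^*\|\to0$ for every approximating sequence and all parameters satisfying* (3).

c) *There are stabilizers $\Omega_n$ and positive $\chi_n,\eta_n$, independent of the problem, such that for every problem with exact data the sequence $\{v_n\}$ converges in norm to a solution.*

*Under* a), *the stabilizer in* b) *can be taken uniformly as close as desired to the square of the LUR norm.*

**Proof.** Clearly b) ⇒ c). If c) holds, Theorem 2 gives the required norm. If the cardinality of $E$ exceeded $\mathfrak c$, there would be $u\ne u'$ with $\Omega_n(u)=\Omega_n(u')$ for all $n$. For $\Delta=\{u,u'\}$ and $I=0$, the sequence alternating between these points would satisfy (2). Thus c) ⇒ a).

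Assume a), and pass to the LUR norm. We first construct countably many open sets whose indicator functions distinguish the points of $E$. The coding used for this is known from the theory of Gruenhage spaces (compare [6]).

By A. H. Stone's theorem, the norm topology has a base $\bigcup_{j\ge1}\mathcal D_j$, where each $\mathcal D_j$ consists of disjoint nonempty sets. By the cardinality assumption, there are injections $\iota_j:\mathcal D_j\to\{0,1\}^{\mathbb N}$. For $D\in\mathcal D_j$ and rational $q>0$, let $W(D,q)$ be the union of all open sets $V$ with $V\cap qB\subset D$. Enumerate as $U_1,U_2,\dots$ all the sets

$$E\setminus qB,\qquad U(j,q,i,b)=\bigcup\{W(D,q):\ D\in\mathcal D_j,\ \iota_j(D)_i=b\},$$

where $i,j$ are natural numbers and $b\in\{0,1\}$.

Points of different norms are distinguished by the sets $E\setminus qB$. Let $u\ne v$ and $\|u\|=\|v\|$. Take $j$ and $D\in\mathcal D_j$ with $u\in D$, $v\notin D$. By Lemma 2, $u\in W(D,q)$ for some $q>\|u\|$. At most one $D'\in\mathcal D_j$ contains $v$. Choose $i$ with $\iota_j(D')_i\ne\iota_j(D)_i$, or any $i$ if there is no such $D'$. Since $v\in qB$, the relation $v\in W(D'',q)$ implies $v\in D''$. Hence $U(j,q,i,\iota_j(D)_i)$ contains $u$ but not $v$.

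For any $\gamma>0$ put

$$\Omega(u)=\gamma\Big(\big\lceil\|u\|^2/\gamma\big\rceil+\sum_{k\ge1}3^{-k}\,\mathbf 1_{U_k}(u)\Big). \tag{8}$$

This functional is lower semicontinuous, and $\|u\|^2\le\Omega(u)\le\|u\|^2+2\gamma$. So it is a stabilizer. Its ternary digits show that

$$|\Omega(u)-\Omega(v)|<\gamma3^{-k}/2\quad\Longrightarrow\quad\mathbf 1_{U_j}(u)=\mathbf 1_{U_j}(v)\ \text{ for all } j\le k. \tag{9}$$

In particular Ω is injective, and $\Delta^*_\Omega$ is a single point $u^*$.

By Lemma 1, $\{v_n\}$ is bounded and has $u^*$ as its only limit point, so it τ-converges to $u^*$. Also $\Omega(v_n)\to\Omega(u^*)$. Applying (9) to the sets $E\setminus qB$, we obtain $\|v_n\|\to\|u^*\|$. Lemma 2 now gives $\|v_n-u^*\|\to0$. ∎

**Remark 1.** For $E\ne\{0\}$, a stabilizer as in Theorem 3 b) cannot be norm continuous. Indeed, two-point problems show that it is injective, and it tends to $+\infty$ at both ends of every line.

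Continuity can be restored by letting the stabilizer depend on $n$. With Ω from (8), the functionals

$$\Omega_n(v)=\min_z\{\Omega(z)+n\|v-z\|\}$$

are Lipschitz stabilizers, and $\Omega_n\le\Omega$. Hence (4) holds with $\Omega_n(v_n)$ on the left. The points $z_n$ realizing the minimum at $v=v_n$ satisfy $\|z_n-v_n\|\to0$ and $\limsup\Omega(z_n)\le\Omega^*$. The proofs of Lemma 1 and Theorem 3 then apply to $z_n$, and again $\|v_n-u^*\|\to0$.

**Remark 2.** A separable space $X$ is Asplund exactly when $X^*$ is norm separable, and then $X^*$ has an equivalent dual LUR norm [8]. So for separable $X$ the conditions of Theorems 1–3 coincide. They hold for $E=\ell^1=c_0^*$ and for $E=L^p[0,1]$, $1<p<\infty$. They fail for $E=L^\infty[0,1]$ and $E=C[0,1]^*$. A Hilbert space of dimension greater than $\mathfrak c$ satisfies the conditions of Theorem 2 but not those of Theorem 3.

It remains to separate Theorems 1 and 2. Let $\omega_1$ be the first uncountable ordinal and $X=C[0,\omega_1]$. This space is Asplund, since $[0,\omega_1]$ is a scattered compact space [3]. M. Talagrand [7] showed that $X^*$ has no equivalent dual strictly convex norm. Thus the method of Theorem 1 converges in norm for every problem in $X^*$, while all the conditions of Theorem 2 fail.

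Theorem 2 does not cover schemes in which the stabilizers vary with $n$ and the parameters also depend on the problem or the data. In the present space these fail too, even for a linear functional with a unique minimum point.

**Theorem 4.** *Let $X=C[0,\omega_1]$, and let $\Omega_n$ be any sequence of stabilizers on $X^*$. There are a convex compact set Δ and a continuous linear functional $I$, with a unique minimum point $u^*$ on Δ, having the following property. For every $\delta>0$ there is a continuous linear functional $\tilde I$, with $|\tilde I-I|\le\delta$ on Δ, such that for all $n$ and all $\chi\ge0$ the functional $\tilde I+\chi\Omega_n$ has a unique minimum point on Δ, and this point is at distance $2$ from $u^*$.*

**Proof.** The elements of $X^*$ are measures concentrated on countable sets. Let $e_\beta$ be the unit mass at β. For $\beta<\omega_1$, let $\Pi_\beta$ be the set of probability measures concentrated on $[\beta,\omega_1)$.

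The real function $\beta\mapsto\inf_{\Pi_\beta}\Omega_n$ is nondecreasing on $[0,\omega_1)$, and hence eventually constant. Choose $\beta_0<\omega_1$ such that, for every $n$, it has a constant value $m_n$ for $\beta\ge\beta_0$.

Let $\beta_0\le\alpha<\omega_1$, and let $n(k)$ take every natural value infinitely often. Choose $\nu_k\in\Pi_{\alpha+1}$ with $\Omega_{n(k)}(\nu_k)<m_{n(k)}+1/k$, each concentrated strictly above the supremum of the support of the preceding one. If β is the supremum of all these supports, then $\alpha<\beta<\omega_1$ and $\nu_k\to e_\beta$. By lower semicontinuity, $\Omega_n(e_\beta)=m_n$ for all $n$.

We thus obtain ordinals $\beta_0<\beta_1<\beta_2<\cdots$ with $\Omega_n(e_{\beta_k})=m_n$ for all $n,k\ge1$. Let $\beta_\infty<\omega_1$ be their supremum. Let $\Delta\subset\Pi_{\beta_0}$ be the set of probability measures on the compact set $\{\beta_1,\beta_2,\dots,\beta_\infty\}$. Take $f\in X$ with $f(\beta_k)=1/k$ and $f(\beta_\infty)=0$, and put $I(u)=\langle u,f\rangle$. The unique solution is $u^*=e_{\beta_\infty}$.

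Given δ, fix $k\ge2/\delta$. Take $\tilde f\in X$ with $\tilde f(\beta_k)=-1/k$ and $\tilde f=f$ at the other points of the compact set, and put $\tilde I(u)=\langle u,\tilde f\rangle$. Then $|\tilde I-I|\le\delta$ on Δ. The point $e_{\beta_k}$ is the unique minimum point of $\tilde I$ on Δ, and it also minimizes every $\Omega_n$ there. Finally, $\|e_{\beta_k}-u^*\|=2$. ∎

The sufficiency of Kadec–Klee type properties for norm convergence of variational regularization is classical [9, 10]; the implication a) ⇒ b) of Theorem 2 is of this kind. The connection between regularizability and maps of the first Baire class, which underlies Theorem 1, is due to V. A. Vinokurov [11]. Necessary conditions of other kinds are studied in [12], for the ingredients of a variational scheme, and in [13], for uniform accuracy estimates and for methods that ignore the error level. The converse assertions of Theorem 2, in which the stabilizers need have no relation to a norm, and Theorems 3 and 4 appear to be new.

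**CITED LITERATURE**

[1] B. M. Budak, E. M. Berkovich, On the approximation of extremal problems, DAN (1970).

[2] A. N. Tikhonov, DAN, **162**, No. 4 (1965).

[3] I. Namioka, R. R. Phelps, Duke Math. J., **42** (1975).

[4] J. E. Jayne, C. A. Rogers, Acta Math., **155** (1985).

[5] M. Raja, On dual locally uniformly rotund norms, Israel J. Math., **129** (2002).

[6] C. Stegall, Topology Appl., **41** (1991).

[7] M. Talagrand, Israel J. Math., **54** (1986).

[8] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[9] V. K. Ivanov, V. V. Vasin, V. P. Tanana, *Theory of Linear Ill-Posed Problems and its Applications*, VSP, 2002.

[10] T. Schuster, B. Kaltenbacher, B. Hofmann, K. S. Kazimierski, *Regularization Methods in Banach Spaces*, De Gruyter, 2012.

[11] V. A. Vinokurov, DAN, **220**, No. 2 (1975).

[12] D. Lorenz, N. Worliczek, Necessary conditions for variational regularization schemes, arXiv:1204.0649.

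[13] M. Yu. Kokurin, J. Inverse Ill-Posed Probl., doi:10.1515/jiip-2017-0031.
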